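# Restarting D-SPIDER-SFO: A Truncated Hitting Time Determines the Longest Safe Restart Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive variance reduction saves work by refreshing its gradient estimator with a large batch only once every $q$ iterations. With a central server, $n$ workers can wait $n$ times longer between these restarts than a single worker. We ask how long they can wait on a decentralized network, and answer this for the D-SPIDER-SFO algorithm of Pan, Liu and Wang. Up to universal constants, the longest safe period is given by the criterion $q+H_q\le nb$. Here $b$ is the period that one worker can afford, and $H_q$ is a truncated hitting time of the network. We prove sufficiency on every network with a positive semidefinite mixing matrix, and necessity on lazy vertex-transitive networks. On a ring, the gain from $n$ workers is all or nothing: a constant-factor change in the batch size changes the longest safe period by a factor of order $n$. The analysis also gives the per-node gradient cost $\mathcal O(n^{-1}\epsilon^{-3}+(1-\lambda_2)^{-1}\epsilon^{-2})$ for nonconvex problems. This improves the best bounds known to us for methods with one gossip step per iteration.

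## 1 Introduction

In decentralized optimization, workers minimize the average of their losses while communicating only with their neighbors. Lian et al. (2017) analyzed decentralized SGD for nonconvex problems. Exact diffusion (Yuan et al. 2019), NIDS (Li, Shi and Yan 2019) and D² (Tang et al. 2018) remove its bias under heterogeneous data by a second-order recursion. Let $\tau=1/(1-\lambda_2)$ be the inverse spectral gap. This recursion admits step sizes of order $1/L$ for convex losses (Li, Shi and Yan 2019) and $1/(L\tau)$ for nonconvex losses (Alghunaim and Yuan 2022).

Variance reduction lowers the gradient cost. SARAH (Nguyen et al. 2017), SPIDER (Fang et al. 2018) and SpiderBoost (Wang et al. 2019) update an estimator recursively and restart it every $q$ iterations. The resulting cost $\mathcal O(\epsilon^{-3})$ is optimal (Arjevani et al. 2023). Restarts are expensive, so one wants $q$ to be large. With step size $\eta$, inner batch size $S_2$ and sampling noise of Lipschitz constant $\delta$, one worker can take $q$ of order
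$$b:=\frac{S_2}{\eta^2\delta^2},$$
and $n$ workers with a server can take $q$ of order $nb$.

Pan, Liu and Wang (2019) combined SPIDER with D² to obtain D-SPIDER-SFO. Their analysis needs $q\lesssim b/\tau^3$ and shows no speedup in $n$. GT-SARAH (Xin, Khan and Kar 2022) uses gradient tracking and reaches $q\asymp nb$, but for step sizes $\mathcal O(1/(L\tau^2))$. GT-HSGD (Xin, Khan and Kar 2021) and the methods of Cai, Alghunaim and Sayed (2025) replace periodic restarts by momentum or random restarts. All these results are sufficient conditions in terms of the spectral gap. They leave open whether a sparse network really forces more frequent restarts.

In this paper, we show that it can, and we identify the network parameter responsible. The closest idea appears in Vogels, Hendrikx and Jaggi (2022) and Takezawa, Koloskova and Stich (2026). They use the independence of the workers' noise to replace the spectral gap by a sum over all eigenvalues in decentralized SGD. There, each error acts for one iteration. A SPIDER error persists until the next restart, and its size depends on how far the iterates move. Our contributions are the following.

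1. We prove convergence under the condition $q+H_q\lesssim nb$. On lazy vertex-transitive networks we prove a converse, using identical strongly convex quadratics. Together these determine the longest safe period.
2. We show that D-SPIDER-SFO, with no modification, has linear speedup once $\epsilon\lesssim1/(n\tau)$. The earlier bounds in Table 1 need $\epsilon\lesssim1/(n\tau^2)$ at best.

**Table 1.** Online gradient cost per node for nonconvex methods without inner gossip loops. We take $\epsilon\le n^{-1/2}$ and $\lambda_2\ge1/2$, and omit problem constants. The bounds of Cai et al. are specialized from minimax problems.

| Algorithm | Gradient cost per node |
|---|---|
| D-SPIDER-SFO (Pan et al. 2019) | $\tau^{3/2}\epsilon^{-3}$ |
| GT-HSGD (Xin, Khan and Kar 2021) | $n^{-1}\epsilon^{-3}+\tau^3\epsilon^{-2}+n^{1/2}\tau^{9/4}\epsilon^{-3/2}$ |
| PAGE+ED (Cai et al. 2025) | $\tau^{3/2}n^{-1}\epsilon^{-3}$ |
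| STORM+ED (Cai et al. 2025) | $n^{-1}\epsilon^{-3}+\tau^2\epsilon^{-2}+n^{1/2}\tau^{9/4}\epsilon^{-3/2}$ |
| D-SPIDER-SFO (Corollary 2) | $n^{-1}\epsilon^{-3}+\tau\epsilon^{-2}$ |

**Notation.** We write $|\cdot|$ for the Euclidean norm. A matrix $X\in\mathbb R^{n\times d}$ has one row $x_i$ per worker. Its average row is $\bar x$, the matrix $\bar X$ has all rows equal to $\bar x$, and $X^\perp=X-\bar X$. We use the inner product $\langle X,X'\rangle=\frac1n\sum_i\langle x_i,x_i'\rangle$ and its norm $\|\cdot\|$. For a positive semidefinite $Q\in\mathbb R^{n\times n}$, let $\langle X,X'\rangle_Q=\langle X,QX'\rangle$, with seminorm $\|\cdot\|_Q$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

## 2 Basics and Motivation

### 2.1 Decentralized Optimization Problems

A network of $n\ge2$ workers with mixing matrix $W$ solves
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).\tag{1}$$
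Let $\partial f(X)$ have rows $\nabla f_i(x_i)$, and let $\nabla F_i(x;\mathcal S)$ be the average gradient over a batch $\mathcal S$. In D-SPIDER-SFO, worker $i$ draws a batch $\mathcal S_{k,i}$ of size $S_1$ if $q\mid k$ and of size $S_2$ otherwise. It then forms
$$g_{k,i}=\begin{cases}\nabla F_i(x_{k,i};\mathcal S_{k,i}),&q\mid k,\\ g_{k-1,i}+\nabla F_i(x_{k,i};\mathcal S_{k,i})-\nabla F_i(x_{k-1,i};\mathcal S_{k,i}),&q\nmid k.\end{cases}\tag{2}$$
With $G_k$ the matrix of these estimators, the update is
$$X_{k+1}=W\big[2X_k-X_{k-1}-\eta(G_k-G_{k-1})\big],\qquad X_{-1}=X_0=G_{-1}=0.\tag{3}$$
We call an iteration $r$ with $q\mid r$ a *restart*, and $[r,r+q)$ an *epoch*. Restarts are *exact* if they use the full local gradient. The choice $W=\frac1n\mathbf 1\mathbf 1^\top$ gives centralized SPIDER with a constant step size.

Pan et al. motivate the method by observing that, with exact restarts, it can rest at an optimum. Our question is how rare the restarts can be if it is to come to rest at all.

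## 3 The Restart Period of D-SPIDER-SFO

We first state the assumptions and define the network parameter. We then explain where this parameter comes from, and finally give the theorems. All proofs are in the supplementary material.

### 3.1 Settings and Assumptions

**Assumption 1.**

1. **Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz, and $f_i+\frac\mu2|\cdot|^2$ is convex, where $0\le\mu\le L$. Also $\Delta:=f(0)-\inf f<\infty$.
2. **Sampling noise.** Samples are independent, stochastic gradients are unbiased, and
$$\mathbb E|\nabla F_i(x;\xi)-\nabla F_i(y;\xi)-\nabla f_i(x)+\nabla f_i(y)|^2\le\delta^2|x-y|^2.$$
3. **Network.** $W$ is symmetric and doubly stochastic. It has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $p_j$.
4. **Restarts.** Either $\mathbb E|\nabla F_i(x;\xi)-\nabla f_i(x)|^2\le\sigma^2$ for all $i,x$, or restarts are exact, in which case we set $\sigma=0$.

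Write $\gamma=1-\lambda_2=1/\tau$ and $\Gamma=\|\partial f(0)\|$. We call $W$ *lazy* if $W_{ii}\ge1/2$ for all $i$. We call it *transitive* if the permutations that preserve it act transitively on the workers.

**Definition 1.** The *truncated hitting time* of $W$ is
$$H_q=n\max_i\sum_{j=2}^np_j(i)^2\min\Big\{q^2,\frac1{1-\lambda_j}\Big\}.\tag{4}$$

It is nondecreasing in $q$, and it equals $H:=H_\infty$ once $q^2\ge\tau$. The number $H$ is the largest expected time for the random walk $W$ to hit a given node from a uniform start (Aldous and Fill 2002, Chapter 2). Since $\max_ip_2(i)^2\ge1/n$,
$$\min\{q^2,\tau\}\le H_q\le n\tau.\tag{5}$$
If $W$ is transitive, every function of $W$ has a constant diagonal, so
$$H_q=\sum_{j=2}^n\min\{q^2,(1-\lambda_j)^{-1}\}.$$

We consider step sizes with
$$\eta L\le1,\qquad\eta\mu\le c_0\gamma,\qquad c_0=1/600.\tag{6}$$

**Definition 2.** Fix $W,\eta,S_2,L,\mu,\delta$. A period $q$ is *safe* if, with exact restarts, $\frac1K\sum_{k<K}\mathbb E|\nabla f(\bar x_k)|^2\to0$ for every problem satisfying Assumption 1. Let $q^*$ be the supremum of the safe periods.

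**Remark 1.** The losses considered by Pan et al. satisfy Assumption 1 with $\mu=\delta=L$. For $\mu=L$ and $\mu=0$, condition (6) gives the two step-size ranges quoted in the introduction. We assume $\lambda_n\ge0$ where they assume $\lambda_n>-1/3$. This holds for every lazy $W$, including the ring in their experiments.

### 3.2 Core Idea

The following calculation is only a guide to the proofs. Suppose the losses have no curvature, and consider an eigenvalue $\lambda=\cos^2\theta$ of $W$. As in Tang et al. (2018), recursion (3) has the characteristic roots $z=\sqrt\lambda\,e^{\mathrm i\theta}$ and $\bar z$. For $\lambda$ near one, this mode oscillates with frequency about $\sqrt{1-\lambda}$, while it decays only at a rate of order $1-\lambda$.

Let a unit error enter $\eta G$ at time $s$ and be erased by the restart at time $r$. Solving (3) shows that its contribution to $X_k-X_{k-1}$ is
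$$-\operatorname{Re}\big[z^{k-r}(z^{r-s}-1)\big],\qquad k>r.\tag{7}$$
So the restart removes the error from the estimator but leaves an oscillation in the network. The oscillation has typical amplitude $\min\{1,q\sqrt{1-\lambda}\}$ and lasts about $1/(1-\lambda)$ iterations. Its total squared movement is therefore about $\min\{q^2,1/(1-\lambda)\}$.

An error at one worker is shared among all modes. It causes squared movement about $H_q/n$ through these oscillations, and $q/n$ through the average. By (2), each unit of squared movement creates new error of variance $1/b$. Errors thus reproduce with a factor of about $(q+H_q)/(nb)$.

Two obstacles stand between this calculation and a proof. For convergence, nonlinear gradients couple the modes, and the correction made at a restart is correlated with the iterates. For divergence, (7) nearly vanishes when $z^{r-s}\approx1$, so we must show that no choice of $q$ cancels the oscillations.

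### 3.3 Convergence Rate Analysis

The main estimate bounds the movement, the disagreement and the error of the averaged estimator together.

**Lemma 1.** There is a universal $c_1>0$ with the following property. Let Assumption 1 and (6) hold, and let
$$q+H_q\le c_1nb.\tag{8}$$
If $\sqrt\tau<q<\tau$, assume also that $\eta L\le c_0\gamma$, which is automatic when $\mu=L$. Then, for every positive multiple $K$ of $q$,
$$\sum_{k<K}\mathbb E\Big[\|X_{k+1}-X_k\|^2+\gamma\|X_k^\perp\|^2+\eta^2\big\|\overline{G_k-\partial f(X_k)}\big\|^2\Big]\lesssim\eta\Delta+\eta^2\tau\Gamma^2+\eta^2K\Big(1+\frac{H_q}q\Big)\frac{\sigma^2}{nS_1}.$$

**Theorem 1.** Under the hypotheses of Lemma 1,
$$\frac1K\sum_{k<K}\mathbb E\Big[|\nabla f(\bar x_k)|^2+L^2\|X_k^\perp\|^2\Big]\lesssim(1+\eta^2L^2\tau)\Big[\frac\Delta{\eta K}+\frac{\tau\Gamma^2}K+\Big(1+\frac{H_q}q\Big)\frac{\sigma^2}{nS_1}\Big].$$

The next theorem shows that both terms of (8) are needed.

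**Theorem 2.** There is a universal $C_1\ge1$ with the following property. Let $W$ be lazy and transitive with $\lambda_2<1$, and let $n\ge4$ and $q\ge100$. Let restarts be exact, and give every worker the loss
$$F_i(x;\xi)=\frac h2(x-1)^2+\frac{\delta\xi}2x^2,\qquad x\in\mathbb R,\quad\xi\text{ uniform on }\{-1,1\}.$$
Suppose that either

- (a) $H_q\ge C_1nb$, or
- (b) $q\ge C_1nb$ and $\eta Lq\ge1$.

Then, for some $h\in(0,L]$, the sum $\sum_{k<K}\mathbb E|\nabla f(\bar x_k)|^2$ grows exponentially in $K$.

Let $q(a)$ be the largest integer $q\ge0$ with $q+H_q\le a$.

**Corollary 1.** Let $W$ be lazy and transitive with $n\ge4$, and let (6) hold. Suppose that $b\ge1$ and $\eta\delta^2\le nS_2L$, both of which are automatic when $\delta\le L$. Then
$$q(cnb)\le q^*\le q(Cnb).$$
In particular, $q^*\asymp nb$ when $nb/H$ exceeds a large constant, and $q^*<\sqrt\tau$ when $nb/H$ is below a small constant.

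Thus, as the batch size crosses a window of constant ratio, $q^*$ passes from below $\sqrt\tau$ to above $H\ge\tau$. Choosing parameters on the favorable side gives a complexity bound on every network satisfying Assumption 1.

**Corollary 2.** In the online case, with $\Delta,\sigma,\delta>0$, put
$$\Lambda=L\sqrt\tau+\mu\tau+\delta\sqrt{H/n}+\tau\Gamma^2/\Delta.$$
For suitable universal $c,C$, set
$$\eta=\frac c\Lambda,\quad q=\Big\lceil H+\frac{\sigma\Lambda}{\delta\epsilon}\Big\rceil,\quad S_1=\Big\lceil\frac{C\sigma^2}{n\epsilon^2}\Big\rceil,\quad S_2=\Big\lceil\frac{\delta^2q}{n\Lambda^2}\Big\rceil,\quad K=q\Big\lceil\frac{C\Delta\Lambda}{q\epsilon^2}\Big\rceil.$$
Then the left side of Theorem 1 is at most $\epsilon^2$. The algorithm uses $K\lesssim\Delta\Lambda\epsilon^{-2}+q$ communication rounds, and its gradient cost per node is
$$\mathcal O\Big(\frac{\delta\Delta\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+K\Big).$$

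**Remark 2.** For $\mu=\delta=L$, (5) gives $\Delta\Lambda\lesssim\tau(L\Delta+\Gamma^2)$ and hence the last row of Table 1. Unlike in Pan et al., the coefficient of $\epsilon^{-3}$ depends on neither the network nor the heterogeneity of the data. Methods with inner loops of accelerated gossip need only $\tilde{\mathcal O}(\sqrt\tau\,\epsilon^{-2})$ rounds (Xin, Das, Khan and Kar 2021), and we do not improve on that count.

## 4 Examples

We now evaluate Corollary 1 on standard networks, with $W$ the lazy simple random walk.

On the torus $\mathbb Z_m^p$ of fixed dimension $p$, the eigenvalues satisfy $1-\lambda_u\asymp|u|^2/m^2$ for integer vectors $u\in(-m/2,m/2]^p$. Hence
$$H_q\asymp\sum_{l=1}^ml^{p-1}\min\{q^2,m^2/l^2\},$$
with constants depending on $p$. On the hypercube with $n=2^p$, we have $n-1\le H_q\le\sum_{l\ge1}\binom pl\frac pl\lesssim n$. These estimates give Table 2.

**Table 2.** The longest safe period, for $b$ above a constant.

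| Network | Order of $H_q$ | Small batches | $q^*\asymp nb$ when |
|---|---|---|---|
| Ring | $n\min\{q,n\}$ | $q^*\asymp b$ if $b\le cn$ | $b\ge Cn$ |
| Two-dimensional torus | $n\log(1+\min\{q,\sqrt n\})$ | $q^*=e^{\Theta(b)}$ if $b\le c\log n$ | $b\ge C\log n$ |
| Higher tori, hypercube | $n$ | no separate regime | always |

For instance, take convex local losses with $\delta=L$ and $\eta=1/L$, so that $b=S_2$. A ring with $S_2\le cn$ must restart as often as a single worker, up to a constant. A ring with $S_2\ge Cn$ can restart as rarely as the centralized method. A three-dimensional torus matches the centralized period with constant batches, although its spectral gap tends to zero.

The term $H_q$ can be decisive when the losses are nearly convex or when $\delta\gg L$. If $\mu=L\ge\delta$, then (6) forces $b\ge(600\tau)^2$. The network then costs only a constant factor in the restart period.

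## 5 Conclusion

We determined the longest safe restart period of D-SPIDER-SFO on lazy transitive networks. It is governed by a truncated hitting time, which measures the oscillations that restarts leave behind. The same analysis gives linear speedup with a network term linear in $1/(1-\lambda_2)$.

Our divergence result is in mean square, and we have not proved it for networks without symmetry. We also do not decide whether (8) suffices for $\sqrt\tau<q<\tau$ when $\eta L>c_0\gamma$. Neither corollary depends on that case.

# Supplementary Material

## A.1 Basics

Put $g(X)=\eta\,\partial f(X)$, $U_k=X_k-X_{k-1}$ and $E_k=\eta G_k-g(X_k)$, with $E_{-1}=0$. Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. All second moments below are finite, by induction on $k$.

In the epoch starting at $r$, (2) gives $E_k=\sum_{s=r}^kN_s$, where the rows of $N_s$ are independent and centered given $\mathcal F_s$. For every positive semidefinite $Q$ we therefore have
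$$\mathbb E\|N_s\|_Q^2\le\max_iQ_{ii}\,\mathbb E\|N_s\|^2,\qquad\mathbb E\|N_s\|^2\le\begin{cases}\mathbb E\|U_s\|^2/b,&q\nmid s,\\ \eta^2\sigma^2/S_1,&q\mid s.\end{cases}\tag{9}$$

For matrices $P,Y$ with $\bar Y=0$, define the linear map
$$\mathcal T(P,Y)=(X^+,Y^+),\qquad X^+=W(P-Y),\quad Y^+=P-X^+.$$
Then $\bar Y^+=0$. With $Y_k=X_{k-1}-\eta G_{k-1}-X_k$, recursion (3) becomes
$$(X_{k+1},Y_{k+1})=\mathcal T\big(X_k-g(X_k)-E_k,\ Y_k\big),\qquad X_0=Y_0=0.\tag{10}$$
Let $M=W(I-W)^\dagger$, so that $0\preceq M\preceq\tau I$. Directly from the definition,
$$(X^+)^\perp=M(Y^+-Y),\qquad\mathcal T(P+V,Y+V)=\mathcal T(P,Y)+(0,V)\quad\text{if }\bar V=0.\tag{11}$$
Also $\mathcal T(P^\perp,Y)=((X^+)^\perp,Y^+)$. The norm in the next lemma comes from the analysis of NIDS by Li, Shi and Yan (2019).

**Lemma 2.** (i) If $(X^+,Y^+)=\mathcal T(P,Y)$, then
$$\|X^+\|^2+\|Y^+\|_M^2+\gamma\|(X^+)^\perp\|^2+\|Y^+\|^2\le\|P\|^2+\|Y\|_M^2.$$
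(ii) Under (6), if $D=X-X'$ and $B=g(X)-g(X')$, then
$$\|D-B\|^2\le(1+4c_0\gamma)\|D\|^2-\|B\|^2.$$

*Proof.* (i) Expand $\|P\|^2=\|X^++Y^+\|^2$. By (11),
$$2\langle X^+,Y^+\rangle=2\langle Y^+-Y,Y^+\rangle_M=\|Y^+\|_M^2-\|Y\|_M^2+\|Y^+-Y\|_M^2,$$
and $\|(X^+)^\perp\|^2\le\tau\|Y^+-Y\|_M^2$.

(ii) Let $m=c_0\gamma$. Each $\eta f_i+\frac m2|\cdot|^2$ is convex and $(1+m)$-smooth, so cocoercivity gives $\|B+mD\|^2\le(1+m)\langle B+mD,D\rangle$. Since $\|B\|\le\|D\|$,
$$\|B\|^2\le(1-m)\langle B,D\rangle+m\|D\|^2\le\langle B,D\rangle+2m\|D\|^2.$$
Substitute this into the expansion of $\|D-B\|^2$. ∎

Through Section A.4, we assume the hypotheses of Lemma 1. Call $q$ *short* if $q^2\le\tau$, *intermediate* if $\sqrt\tau<q<\tau$, and *long* otherwise. We split $I=\Pi_0+\Pi_1+\Pi_2$ into spectral projections of $W$.

- If $q$ is short, $\Pi_0=0$, and $\Pi_1$ projects onto the eigenvalues with $q^2(1-\lambda_j)\le1$, including $\lambda_1$.
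- Otherwise, $\Pi_0=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi_1=0$.

Fix $Q=q\Pi_0+q^2\Pi_1+\Pi_2M$. By (4) and (5),
$$n\max_iQ_{ii}\le2(q+H_q).\tag{12}$$
The letter $r$ always denotes a restart. Let $\mathcal N_r=\sum_{s=r}^{r+q-1}\mathbb E\|N_s\|_Q^2$ and $\mathcal N=\sum_{r<K}\mathcal N_r$. The $N_s$ are orthogonal, so for $k\in[r,r+q)$,
$$q\,\mathbb E\|\Pi_0E_k\|^2+q^2\,\mathbb E\|\Pi_1E_k\|^2+\mathbb E\|\Pi_2E_k\|_M^2\le\mathcal N_r.\tag{13}$$

We compare the algorithm with a reference trajectory whose gradient error is the same at every worker. Let $\alpha=\gamma/6$ and $\hat X_0=\hat Y_0=0$, and define
$$(\hat X_{k+1},\hat Y_{k+1})=\mathcal T\big(\hat X_k-g(\hat X_k)-A_k,\ \hat Y_k\big),\qquad A_k=\Pi_0E_k-\alpha\bar D_k,\qquad D_k=X_k-\hat X_k.\tag{14}$$
Note that $A_k^\perp=0$. The term $\alpha\bar D_k$ pulls the reference slowly toward the algorithm.

## A.2 Proof of the boundedness of the deviation from the reference trajectory

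**Lemma 3.** $\displaystyle\sum_{k<K}\mathbb E\big[\gamma\|D_k\|^2+\|D_{k+1}-D_k\|^2\big]\lesssim\mathcal N.$

*Proof.* Define the $\mathcal F_k$-measurable matrices
$$B_k=g(X_k)-g(\hat X_k),\qquad R_k=D_k-B_k-\alpha\bar D_k,\qquad Z_k=Y_k-\hat Y_k+\Pi_2E_{k-1}.$$
Subtract (14) from (10) and apply (11) with $V=\Pi_2E_k$. This gives
$$(D_{k+1},Z_{k+1})=\mathcal T\big(R_k-\Pi_1E_k,\ Z_k+\Pi_2(E_k-E_{k-1})\big).\tag{15}$$
Use Lemma 2(ii) and $2\alpha\langle\bar D_k,B_k\rangle\le2\alpha^2\|\bar D_k\|^2+\frac12\|B_k\|^2$. Since $4c_0\gamma\le\alpha/2$ and $3\alpha^2\le\alpha/2$,
$$\|R_k\|^2\le\|D_k\|^2+\tfrac\alpha2\|D_k^\perp\|^2-\alpha\|\bar D_k\|^2-\tfrac12\|B_k\|^2.$$
Set
$$\Phi_k=\|D_k\|^2+\|Z_k\|_M^2+\gamma\|D_k^\perp\|^2+\|Z_k\|^2,\qquad\phi_k=\alpha\|D_k\|^2+\|Z_k\|^2+\tfrac12\|B_k\|^2.$$
Then $\|R_k\|^2+\|Z_k\|_M^2\le\Phi_k-\phi_k$ and $\Phi_k\le12\tau\phi_k$. Lemma 2(i) applied to (15) yields
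$$\begin{aligned}\mathbb E\Phi_{k+1}\le{}&\mathbb E\Phi_k-\mathbb E\phi_k+\mathbb E\|\Pi_1E_k\|^2+\mathbb E\|\Pi_2(E_k-E_{k-1})\|_M^2\\&-2\,\mathbb E\langle R_k,\Pi_1E_k\rangle-2\cdot\mathbf 1_{q\mid k}\,\mathbb E\langle Z_k,\Pi_2E_{k-1}\rangle_M.\end{aligned}\tag{16}$$
Let $\mathcal D=\mathbb E\Phi_K+\sum_{k<K}\mathbb E\phi_k$, and let $\mathcal C$ be the sum of the second line of (16) over $k<K$. Since $\Phi_0=0$, (13) gives $\mathcal D\le3\mathcal N+\mathcal C$. We claim that
$$|\mathcal C|\lesssim\sqrt{\mathcal N(\mathcal D+\mathcal N)}.\tag{17}$$

*Long periods.* Here $\Pi_1=0$ and $q\ge\tau$. For $r<k\le r+q$, iterating (16) gives $\mathbb E\Phi_{r+q}\le\mathbb E\Phi_k+\mathcal N_r$. Averaging over these $q$ values of $k$ gives
$$\sum_{r+q<K}\mathbb E\|Z_{r+q}\|_M^2\le\frac{12\tau}q\mathcal D+\mathcal N.$$
Now (17) follows from (13) and the Cauchy–Schwarz inequality.

In the other two cases we use that $\mathbb E[E_k\mid\mathcal F_r]=0$ for $k\in[r,r+q)$. So subtracting $\mathcal F_r$-measurable matrices from $R_k$ and $Z_{r+q}$ does not change $\mathcal C$.

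*Intermediate periods.* Here $\Pi_1=0$ and $R_k^\perp=D_k^\perp-B_k^\perp$. Starting from $D_r'=Z_r'=0$, define
$$(D_{k+1}',Z_{k+1}')=\mathcal T(D_k'-B_k^\perp,\ Z_k'+\Pi_2N_k),\qquad r\le k<r+q.$$
By (15) and linearity, $Z_{r+q}-Z_{r+q}'$ is $\mathcal F_r$-measurable. Let $\Psi_k=\|D_k'\|^2+\|Z_k'\|_M^2$. Lemma 2(i) and Young's inequality give
$$\mathbb E\Psi_{k+1}\le(1+1/q)\,\mathbb E\Psi_k+2q\,\mathbb E\|B_k\|^2+\mathbb E\|\Pi_2N_k\|_M^2.$$
Since $q<\tau$ and $\eta L\le\gamma$, we have $q\|B_k\|^2\le\gamma\|D_k\|^2\le6\phi_k$. Hence the values $\mathbb E\|Z_{r+q}'\|_M^2$ at the ends of the epochs sum to at most $C(\mathcal D+\mathcal N)$, and (17) follows as before.

*Short periods.* Here $\Pi_0=0$ and $\gamma\le1/q$. Continue both (10) and (14) from their states at time $r$, with $E_k$ replaced by zero for $k\ge r$. Mark this $\mathcal F_r$-measurable continuation by $\circ$. Put
$$X_k'=X_k-X_k^\circ,\qquad Y_k'=Y_k-Y_k^\circ+\mathbf 1_{k>r}\Pi_2E_{k-1},\qquad\hat X_k'=\hat X_k-\hat X_k^\circ,\qquad\hat Y_k'=\hat Y_k-\hat Y_k^\circ.$$
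For $r\le k<r+q$, (11) gives
$$\begin{aligned}(X_{k+1}',Y_{k+1}')&=\mathcal T\big(X_k'-g(X_k)+g(X_k^\circ)-\Pi_1E_k,\ Y_k'+\Pi_2N_k\big),\\(\hat X_{k+1}',\hat Y_{k+1}')&=\mathcal T\big(\hat X_k'-g(\hat X_k)+g(\hat X_k^\circ)+\alpha\,\overline{X_k'-\hat X_k'},\ \hat Y_k'\big).\end{aligned}$$
Let $\Psi_k=\|X_k'\|^2+\|Y_k'\|_M^2+\|\hat X_k'\|^2+\|\hat Y_k'\|_M^2$. Both parts of Lemma 2 and Young's inequality give
$$\mathbb E\Psi_{k+1}\le(1+C/q)\,\mathbb E\Psi_k+2q\,\mathbb E\|\Pi_1E_k\|^2+\mathbb E\|\Pi_2N_k\|_M^2.$$
As $\Psi_r=0$, (13) shows that $\mathbb E\Psi_k\lesssim\mathcal N_r$ for $r\le k\le r+q$. Moreover,
$$\|R_k-R_k^\circ\|^2\lesssim\Psi_k,\qquad\|Z_{r+q}-(Y_{r+q}^\circ-\hat Y_{r+q}^\circ)\|_M^2\le2\Psi_{r+q}.$$
Therefore $|\mathbb E\langle R_k,\Pi_1E_k\rangle|\lesssim\mathcal N_r/q$ and $|\mathbb E\langle Z_{r+q},\Pi_2E_{r+q-1}\rangle_M|\lesssim\mathcal N_r$. Summing gives $|\mathcal C|\lesssim\mathcal N$, which proves (17).

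In all cases, $\mathcal D\le3\mathcal N+\mathcal C$ and (17) imply $\mathcal D\lesssim\mathcal N$. Finally, (15) gives
$$D_{k+1}-D_k=-B_k-\alpha\bar D_k-\Pi_1E_k-Z_{k+1}.$$
The expected squared norms of these four terms sum over $k<K$ to at most $C(\mathcal D+\mathcal N)$. ∎

## A.3 Proof of the boundedness of the movement of the reference trajectory

For $k\ge1$, let $\hat U_k=\hat X_k-\hat X_{k-1}$ and $J_k=\hat Y_k-\hat Y_{k-1}$, and let $\hat U_0=J_0=0$. Define
$$v_k=\|\hat U_k\|^2+\|J_k\|_M^2,\qquad w_k=\|\hat U_k^\perp\|^2+\|J_k\|_M^2,\qquad\mathcal W=\sum_{k=1}^K\mathbb Ev_k.$$
By (11), $\hat X_k^\perp=MJ_k$, so $\|\hat X_k^\perp\|^2\le\tau w_k$. The next proof combines a Lagrangian with an energy of successive differences, as Hong, Hajinezhad and Zhao (2017) do for Prox-PDA.

**Lemma 4.** $\mathcal W\lesssim\eta\Delta+\tau\eta^2\Gamma^2+\mathcal N$.

*Proof.* **Step 1.** We show that
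$$\sum_{k=1}^K\mathbb Ew_k+\tau\,\mathbb Ew_K\le\tau\eta^2\Gamma^2+4c_0\mathcal W+C\big(\mathcal N+\sqrt{\mathcal W\mathcal N}\big).\tag{18}$$
Let $O_0=-g(0)$, and let $O_k=\hat U_k-g(\hat X_k)+g(\hat X_{k-1})$ for $k\ge1$. Then $\|O_k\|\le2\|\hat U_k\|$ for $k\ge1$. Let $a_k=A_k-A_{k-1}$, with $A_{-1}=D_{-1}=0$. By linearity,
$$(\hat U_{k+1},J_{k+1})=\mathcal T(O_k-a_k,\ J_k),\qquad k\ge0.$$

Suppose first that $q$ is intermediate. We have $a_k^\perp=0$, $\|J_{k+1}\|^2\ge\gamma\|J_{k+1}\|_M^2$ and $\eta L\le c_0\gamma$. Lemma 2(i), applied to the $\perp$ components, gives
$$(1+\gamma)w_{k+1}\le\|O_k^\perp\|^2+\|J_k\|_M^2\le w_k+3c_0\gamma v_k,\qquad k\ge1.$$
Also $(1+\gamma)w_1\le\eta^2\Gamma^2$. Summing and dividing by $\gamma$ proves (18).

Now let $q$ be short or long. We have
$$a_k=\Pi_0N_k-\mathbf 1_{q\mid k}\Pi_0E_{k-1}-\alpha(\bar D_k-\bar D_{k-1}).$$
Put $e_k=\mathbb E\big[\|a_k\|^2+4\alpha\|\hat U_k\|\,\|D_k-D_{k-1}\|\big]$. Either $\Pi_0=0$ or $1/q\le\gamma$, so (13) and Lemma 3 give
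$$\sum_{k<K}e_k\lesssim\gamma\big(\mathcal N+\sqrt{\mathcal W\mathcal N}\big).$$
Since $O_k$ is $\mathcal F_k$-measurable, $\mathbb E\langle O_k,\Pi_0N_k\rangle=0$. For $k\ge1$, Lemma 2 therefore gives
$$\mathbb Ev_{k+1}+\gamma\,\mathbb Ew_{k+1}\le(1+4c_0\gamma)\mathbb Ev_k+e_k+4\cdot\mathbf 1_{q\mid k}\,\mathbb E\big[\|\hat U_k\|\,\|\Pi_0E_{k-1}\|\big].\tag{19}$$
For $k=0$ the left side is at most $\eta^2\Gamma^2+e_0$.

The last term of (19) vanishes for short periods. For long periods, iterate (19) from $k$ to $r+q$ and average over $r<k\le r+q$. This gives
$$\sum_{r+q<K}\mathbb Ev_{r+q}\le\frac{\mathcal W}q+4c_0\gamma\mathcal W+\sum_{k<K}e_k\lesssim\gamma(\mathcal W+\mathcal N).$$
By (13) and Cauchy–Schwarz, the last terms of (19) then sum to at most $C\gamma\sqrt{\mathcal N(\mathcal W+\mathcal N)}$. Sum (19), use $v_K\ge w_K$, and divide by $\gamma$ to obtain (18).

**Step 2.** Let $\mathcal P(X)=\frac\eta n\sum_if_i(x_i)$. In our inner product, its gradient is the 1-Lipschitz map $g$. Since $g(\hat X_k)=-\hat U_{k+1}-A_k-\hat Y_{k+1}$,
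$$\mathcal P(\hat X_{k+1})-\mathcal P(\hat X_k)\le-\tfrac14\|\hat U_{k+1}\|^2+\|A_k\|^2-\langle\hat Y_{k+1},\hat U_{k+1}\rangle.$$
Using $\hat X_k^\perp=MJ_k$, we write
$$\langle\hat Y_{k+1},\hat U_{k+1}\rangle=\langle\hat Y_{k+1},\hat X_{k+1}\rangle-\langle\hat Y_k,\hat X_k\rangle-\langle J_{k+1},J_k\rangle_M.$$
Summing over $k<K$ gives
$$\mathcal P(\hat X_K)+\langle\hat Y_K,\hat X_K\rangle+\tfrac14\sum_{k=1}^K\|\hat U_k\|^2\le\eta f(0)+\sum_{k<K}\|A_k\|^2+\sum_{k=1}^Kw_k.\tag{20}$$

Next, $\hat Y_K=-g(\hat X_K)-O_K-A_{K-1}$ has zero average, and $A_{K-1}^\perp=0$. Hence $\langle\hat Y_K,\hat X_K\rangle=-\langle g(\hat X_K)+O_K,\hat X_K^\perp\rangle$. Smoothness also gives $\mathcal P(X)-\langle g(X),X^\perp\rangle\ge\mathcal P(\bar X)-\frac12\|X^\perp\|^2$. So the first two terms of (20) are together at least
$$\eta\inf f-\tfrac12\|\hat X_K^\perp\|^2-2\|\hat U_K\|\,\|\hat X_K^\perp\|\ \ge\ \eta\inf f-\tfrac18\|\hat U_K\|^2-9\tau w_K.$$
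It follows that
$$\mathcal W\le8\eta\Delta+8\sum_{k<K}\mathbb E\|A_k\|^2+72\Big(\sum_{k=1}^K\mathbb Ew_k+\tau\,\mathbb Ew_K\Big).$$
By (13) and Lemma 3, $\sum_{k<K}\mathbb E\|A_k\|^2\lesssim\mathcal N$. Insert (18). Since $288c_0<1/2$, Young's inequality absorbs the terms containing $\mathcal W$ into the left side. ∎

## A.4 Proofs of Lemma 1 and Theorem 1

Let $\mathcal V$ be the left side of Lemma 1. Its third term is $\|\bar E_k\|^2$. The constant vectors lie in the range of $\Pi_0$ or $\Pi_1$, so (13) gives $\sum_{k<K}\mathbb E\|\bar E_k\|^2\le\mathcal N$. Writing $X_k=\hat X_k+D_k$ and applying Lemmas 3 and 4, we obtain
$$\mathcal V\le C(\eta\Delta+\tau\eta^2\Gamma^2+\mathcal N).$$
We have not yet used (8), so this $C$ does not depend on $c_1$. By (9) and (12),
$$\mathcal N\le\frac{2(q+H_q)}n\Big(\frac{\mathcal V}b+\frac Kq\cdot\frac{\eta^2\sigma^2}{S_1}\Big).$$
With $c_1=1/(4C)$, condition (8) lets us absorb $\mathcal V$. This proves Lemma 1.

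Averaging (10) over the workers gives $\eta\,\overline{\partial f(X_k)}=-\bar U_{k+1}-\bar E_k$. Hence
$$|\nabla f(\bar x_k)|\le\eta^{-1}\big(\|U_{k+1}\|+\|\bar E_k\|\big)+L\|X_k^\perp\|.$$
The left side of Theorem 1 is thus at most $C(\eta^{-2}+L^2\tau)\mathcal V/K$, and Lemma 1 completes the proof. ∎

## A.5 Proof of Theorem 2

For this problem $g(X)=\eta h(X-\mathbf 1)$, and $N_s=0$ at restarts. At other times, row $i$ of $N_s$ has conditional variance exactly $u_{s,i}^2/b$. The recursion is affine in the errors, so
$$U_k=\mathbb EU_k+\sum_{s<k,\ q\nmid s}\rho_{k,s}(W)N_s.$$
Here $\rho_{k,s}$ is a polynomial whose coefficients are continuous in $h$, and $\rho_{k+q,s+q}=\rho_{k,s}$. Let $m_k=\mathbb E\|U_k\|^2$. Orthogonality and transitivity give
$$m_k=\|\mathbb EU_k\|^2+\frac1{nb}\sum_{s<k,\ q\nmid s}\operatorname{tr}\big[\rho_{k,s}(W)^2\big]\,m_s.\tag{21}$$

At $h=0$, the value $\rho_{k,s}(\lambda)$ is given by (7), where $r$ is the first restart after $s$. To check this, consider a unit error that enters at time $s$ and is never erased. It produces the increments $-\lambda=-\operatorname{Re}z$ and $\lambda-2\lambda^2=-\operatorname{Re}z^2$. Later increments obey $u_{t+1}=\lambda(2u_t-u_{t-1})$, so they equal $-\operatorname{Re}z^t$. The restart adds the opposite response from time $r$.

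**Lemma 5.** Let $T\ge100$, $0<\theta\le1/4$ and $\varphi\in\mathbb R$. Among any $T$ consecutive integers $t$, all but at most $T/5$ satisfy
$$|\sin(t\theta+\varphi)|\ge\tfrac1{100}\min\{1,T\theta\}.$$

*Proof.* Let $a=\min\{1,T\theta\}/100$. If the inequality fails, $t\theta+\varphi$ is within $\pi a/2$ of a multiple of $\pi$. At most $T\theta/\pi+2$ multiples are relevant, and each accounts for at most $\pi a/\theta+1$ integers. The product of these bounds is
$$aT+\frac{T\theta}\pi+\frac{2\pi a}\theta+2\le(0.01+0.08+0.07+0.02)\,T<T/5.\qquad∎$$

**Lemma 6.** Let $W$ be lazy, $n\ge4$, $q\ge100$ and $h=0$. There are an integer $\ell$ and a nonempty $q$-periodic set $P$ of positive integers, containing no restart, such that
$$\sum_{k\in P,\ s<k\le s+\ell}\operatorname{tr}\big[\rho_{k,s}(W)^2\big]\ge cH_q\qquad\text{for all }s\in P,$$
provided $W$ is transitive.

*Proof.* For $j\ge2$, put $\gamma_j=1-\lambda_j=\sin^2\theta_j$ with $\theta_j\in(0,\pi/2]$. Give mode $j$ the weight $\omega_j=\min\{q^2,1/\gamma_j\}\ge1$. The weights sum to $H_q$.

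Since $\operatorname{tr}W\ge n/2$, at least $\lceil n/3\rceil-1\ge n/6$ of these modes have $\lambda_j\ge1/4$. Every other mode has weight at most $4/3$. So the modes with $\lambda_j\ge1/4$ have total weight at least $H_q/9$. We keep only these modes, and note that they satisfy $\lambda_j\ge e^{-2\gamma_j}$.

Call such a mode *fast* if $\gamma_j\ge6/q$, and *slow* otherwise. One of the two classes has weight at least $H_q/18$. Writing $a=r-s$, (7) gives
$$\rho_{r+t,s}(\lambda_j)^2=|z_j^a-1|^2\,\lambda_j^t\cos^2(t\theta_j+\varphi),\qquad t\ge1,\tag{22}$$
with $\varphi$ independent of $t$.

*The fast class has weight at least $H_q/18$.* Let $P$ consist of the residues $1,\dots,\lfloor q/2\rfloor$ modulo $q$. For $s\in P$ we have $a\ge q/2$. So for a fast mode, $|z_j^a|\le e^{-\gamma_jq/4}<1/2$.

Take $T_j=\lceil2/\gamma_j\rceil\le3/\gamma_j\le q/2$. For $1\le t\le T_j$ we have $r+t\in P$ and $\lambda_j^t\ge e^{-6}$. Summing a geometric series gives
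$$\sum_{t=1}^{T_j}\cos^2(t\theta_j+\varphi)\ge\frac{T_j}2-\frac1{2\sin\theta_j}\ge\frac{T_j}4.$$
By (22), each fast mode contributes at least $c/\gamma_j\ge c\omega_j$.

*The slow class has weight at least $H_q/18$.* Slow modes have $\sin^2\theta_j<0.06$, so $\theta_j<1/4$. Call a slow mode *active* at $a\in\{0,\dots,q-1\}$ if $|\sin(a\theta_j)|\ge\min\{1,q\theta_j\}/100$. In that case,
$$|z_j^a-1|^2\ge\sin^2(a\theta_j)\ge10^{-4}\gamma_j\omega_j.$$
By Lemma 5, each slow mode is inactive at no more than $q/5$ values of $a$. By Markov's inequality, there are at least $3q/5$ values of $a$ at which the active modes carry at least half of the slow weight. The value $a=0$ is not among them. Let $P$ consist of the positive integers congruent to $-a$ modulo $q$ for these values.

Fix $s\in P$ and a mode that is active at $r-s$. Since $q<6/\gamma_j$, there is a multiple $T_j$ of $q$ in $[6/\gamma_j,12/\gamma_j]$, and $T_j\theta_j\ge1$. At least $3T_j/5$ of the times $t\in[1,T_j]$ have $r+t\in P$. By Lemma 5, at least $2T_j/5$ of these also have $|\cos(t\theta_j+\varphi)|\ge1/100$. All of them have $\lambda_j^t\ge e^{-24}$. By (22), the mode contributes at least $c\gamma_j\omega_jT_j\ge c\omega_j$.

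In either case, sum over the modes and take $\ell=q+\max_jT_j$. ∎

*Proof of Theorem 2(a).* Take $C_1\ge3/c$, with $c$ from Lemma 6. At $h=0$, each sum in that lemma is at least $3nb$. By periodicity there are finitely many distinct sums, and each is continuous in $h$. So all of them are at least $2nb$ for some $0<h<\min\{L,1/\eta\}$.

Let $\Sigma_K=\sum_{k\in P,\,k\le K}m_k$. Then (21) gives $\Sigma_{K+\ell}\ge2\Sigma_K$. Also $\mathbb EU_k=\eta h(1-\eta h)^{k-1}\mathbf 1\ne0$, so $\Sigma_K$ is eventually positive and grows exponentially. For $k\in P$, the noise $\bar N_k$ is the only part of $\bar X_{k+1}$ that is not $\mathcal F_k$-measurable. Therefore
$$\mathbb E|\nabla f(\bar x_{k+1})|^2\ge h^2\,\mathbb E\|\bar N_k\|^2=\frac{h^2m_k}{nb},$$
and the claim follows. ∎

*Proof of Theorem 2(b).* Take $h=1/(\eta q)\le L$ and $y_k=\bar x_k-1$. Identify $\bar E_k$ and $\bar N_k$ with their common entries. Then $y_{k+1}=(1-1/q)y_k-\bar E_k$, and $(1-1/q)^t\ge1/e$ for $t<q$.

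For $1\le s<q$, Jensen's inequality gives
$$\mathbb E[\bar N_{r+s}^2\mid\mathcal F_r]\ge\frac{\big(\mathbb E[y_{r+s}-y_{r+s-1}\mid\mathcal F_r]\big)^2}{nb}\ge\frac{y_r^2}{e^2q^2nb}.$$
The coefficient of $\bar N_{r+s}$ in $y_{r+q}$ has absolute value at least $(q-s)/e$. By orthogonality,
$$\mathbb Ey_{r+q}^2\ge\frac{\sum_{s=1}^{q-1}(q-s)^2}{e^4q^2nb}\,\mathbb Ey_r^2\ge\frac{cq}{nb}\,\mathbb Ey_r^2\ge2\,\mathbb Ey_r^2$$
when $C_1$ is large enough. Since $y_0=-1$ and $\nabla f(\bar x_k)=hy_k$, the claim follows. ∎

## A.6 Proofs of the corollaries

*Proof of Corollary 1.* Suppose that $q\ge1$ and $q+H_q\le c_1nb/2$. If $q$ is not intermediate, it is safe by Theorem 1. If it is intermediate, then $H_q=H\ge\tau$, and the longer period $q'=\lceil\tau\rceil$ satisfies
$$q'+H_{q'}\le2(q+H)\le c_1nb.$$
So $q'$ is safe. In both cases $q^*\ge q$, which proves the lower bound.

Now suppose that $q+H_q>Cnb$ with $C\ge\max\{2C_1,\,2\cdot10^4\}$. Since $b\ge1$ and $H_q\le nq^2$, we have $q\ge100$. Either $H_q\ge C_1nb$, or $q\ge C_1nb\ge1/(\eta L)$, where the last inequality uses $\eta\delta^2\le nS_2L$. By Theorem 2, $q$ is not safe. This proves the upper bound.

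The last two statements follow because $H_q\le H$, with equality for $q\ge\sqrt\tau$. ∎

*Proof of Corollary 2.* We have $q\ge H\ge\tau$, so $q$ is not intermediate. Also $nb\ge q/c^2$ and $q+H_q\le2q$. For small $c$, conditions (6) and (8) hold, and $\eta^2L^2\tau\le1$. Theorem 1 bounds the error by a universal multiple of $\Delta\Lambda/K+\sigma^2/(nS_1)$, which is at most $\epsilon^2$ for large $C$.

Since $\delta^2H\le n\Lambda^2$, the number of gradients that one node computes in an epoch is at most
$$S_1+2qS_2\lesssim\frac{\sigma^2}{n\epsilon^2}+q+\frac{\delta^2}{n\Lambda^2}\Big(H^2+\frac{\sigma^2\Lambda^2}{\delta^2\epsilon^2}\Big)\lesssim\frac{\sigma^2}{n\epsilon^2}+q.$$
There are $K/q\lesssim1+\delta\Delta/(\sigma\epsilon)$ epochs, which gives the stated cost. ∎
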